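\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pa}{\mathcal{I}}
\newcommand{\pj}{\mathcal{J}}
\newcommand{\wpa}{\widehat{\mathcal{I}}}
\newcommand{\wf}{\widehat{f}}
\newcommand{\wk}{\widehat{k}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ev}{\mathcal{E}}
\newcommand{\cl}{\mathcal{F}_\alpha(A)}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\textbf{Sharp convergence rates for random irregular histograms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simensen, Christensen and Hjort proved that their Bayes histogram estimator has Hellinger rate $(\log n/n)^{\alpha/(2\alpha+1)}$ at positive $\alpha$-H\"older densities, and conjectured that this rate is sharp. We obtain the same rate in the supremum norm, where it is exactly minimax, and find the threshold in the prior at which this improvement breaks down. With Dirichlet parameters equal to $b>0$ and prior mass proportional to $(k!)^{-d}$, $d>0$, on $k$ bins, it holds if $d+\alpha\min(2b,3)>1$ and fails if $d+\alpha\min(2b,3)<1$. It also holds at every $\alpha\in(0,1]$ for the default prior of the method, which the earlier rate theorem does not cover. We then prove the conjecture, for every $\alpha$ and every prior allowed by that theorem, and give an oracle identity for the Hellinger loss with exact constants.
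\end{abstract}

\section{Introduction}
A histogram is judged by its bars, and one bar of the wrong height looks like a feature of the data however narrow it is. An integrated loss hardly registers such a bar. The distinction matters most for irregular histograms, since a criterion that is free to use short bins is rewarded for isolating chance clusters of observations. It is therefore natural to ask whether an automatic irregular histogram is accurate at all points simultaneously.

\citet{SCH} select the partition with the largest posterior probability under a piecewise constant model. Their main result, Theorem~2 of that paper, bounds the squared Hellinger risk at a strictly positive $\alpha$-H\"older density by a multiple of $\epsilon_n^2$, where
\[
\epsilon_n=(\log n/n)^{\alpha/(2\alpha+1)},\qquad 0<\alpha\le1.
\]
This misses the Hellinger minimax rate by a logarithmic factor, as does the posterior rate of \citet{Scr} for regular histograms. Guided by the result of \citet{HH} for regular histograms and differentiable densities, they conjecture that $\epsilon_n$ is the true rate for every $\alpha$. The conditions of their theorem exclude the prior that they recommend in practice.

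In the supremum norm, $\epsilon_n$ is the minimax rate \citep{Kha}, and it is attained adaptively by Lepski-type dyadic histograms \citep{GNS}. Bayesian results for densities have mostly relied on a dyadic or wavelet structure. \citet{Cas} treats dyadic histograms when $\alpha$ is known. \citet{CR} obtain the adaptive rate $(\log^2n/n)^{\alpha/(2\alpha+1)}$ for optional P\'olya trees. \citet{CM} reach $\epsilon_n$ with spike-and-slab P\'olya trees, using a prior constant that must be large in terms of bounds on the unknown density; see also \citet{Nau} for log-density wavelet priors. For freely placed cut points, the closest work is that of \citet{RR}. They obtain exact local rates in Gaussian regression from a repulsive prior, designed to keep the cut points apart.

The prior studied here places the cut points uniformly on a grid with nearly $n$ points and imposes no repulsion. We show that the Bayes histogram estimator nevertheless attains $\epsilon_n$ in the supremum norm, for the default prior and for Poisson priors on the number of bins, with no constant to be tuned to the density. The full posterior does so too. For priors with heavier tails we find a sharp threshold, below which the Hellinger rate persists while the uniform rate is lost. We also confirm the conjecture, so the improvement has to come from the loss function: the Hellinger rate itself cannot be lowered.

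Section~\ref{sec:model} recalls the model and describes the priors. The results are stated in Section~\ref{sec:results}, and their scope is discussed in Section~\ref{sec:discussion}. All proofs are in the appendix.

\section{The random irregular histogram model}\label{sec:model}
Let $\bx=(x_1,\dots,x_n)$ be an i.i.d.\ sample from a density $f_0$ on $[0,1]$. For $A>1$, let $\cl$ be the set of densities with
\[
A^{-1}\le f_0\le A,\qquad |f_0(x)-f_0(y)|\le A|x-y|^\alpha .
\]
Every strictly positive $\alpha$-H\"older density lies in such a class. We use the same letter $A$ in the conditions on the prior. This costs nothing, because all conditions become weaker as $A$ grows. The Hellinger distance is $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$.

Cut points are taken from a deterministic grid $0=\tau_{n,0}<\dots<\tau_{n,k_n}=1$. As in \citet[Theorem~2]{SCH}, we assume throughout that
\begin{equation}\label{eq:grid}
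k_n\le An,\qquad \frac{\log k_n}{\log n}\to1,\qquad \frac1{Ak_n}\le\tau_{n,j}-\tau_{n,j-1}\le\frac A{k_n}.
\end{equation}
The prior $P_n$ draws the number of bins from $p_n(k)$, $1\le k\le k_n$. It then draws a partition $\pa$ uniformly among the $\binom{k_n-1}{k-1}$ partitions into $k$ grid intervals, and Dirichlet weights $(\theta_I)_{I\in\pa}$ with parameters $(a_I)_{I\in\pa}$. The random density $f$ equals $\theta_I/|I|$ on $I$.

\subsection{Posterior distribution}
Write $N_I$ for the number of observations in $I$, and put $a_+=\sum_{I\in\pa}a_I$ and $(t)_N=\Gamma(t+N)/\Gamma(t)$. The posterior probability of a partition with $k$ bins is proportional to
\begin{equation}\label{eq:w}
w(\pa)=\frac{p_n(k)}{p_n(1)}\binom{k_n-1}{k-1}^{-1}p(\bx\mid\pa),\qquad
p(\bx\mid\pa)=\frac1{(a_+)_n}\prod_{I\in\pa}\frac{(a_I)_{N_I}}{|I|^{N_I}}.
\end{equation}
Let $\wpa$ maximize $w$, with ties resolved by a fixed rule, and let $\wk$ be its number of bins. The Bayes histogram estimator is
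\[
\wf(x)=\frac{a_I+N_I}{(a_++n)|I|},\qquad x\in I\in\wpa .
\]

\subsection{Classes of priors}
We call a prior \emph{admissible} if it meets the conditions of \citet[Theorem~2]{SCH}, which can be written as
\[
A^{-1}k^{-Ak}\le p_n(k)\le Ak^{-k/A},\qquad (Ak)^{-1}\le a_I\le A .
\]
These bounds let a single cut point change the log prior by an amount of order $k\log k$. For results that depend on individual bins we consider priors of the form
\begin{equation}\label{eq:prior}
a_I=b+a\int_Ig_0(x)\dd x,\qquad A^{-1}k^{-d}\le\frac{p_n(k+1)}{p_n(k)}\le Ak^{-d}\quad(k<k_n),
\end{equation}
where $a,b,d\ge0$ are constants and $g_0$ is a density with $A^{-1}\le g_0\le A$. We distinguish two types.
\begin{itemize}
\item \emph{Type I}: $b>0$ and $d>0$. These priors are admissible, after enlarging $A$. A truncated Poisson prior for $k$ has $d=1$.
\item \emph{Type II}: $b=0$, $a>0$ and $k_n=o(n/\log n)$. This includes the default prior of \citet{SCH} on a regular grid, which has uniform $p_n$, $a_I=5|I|$ and $k_n=\lceil4n/\log^2n\rceil$.
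\end{itemize}

\section{Asymptotic results}\label{sec:results}

\subsection{Convergence rate in the supremum norm}
Our main result shows that the uniform behavior of the estimator is decided by the sign of
\[
\gamma=\begin{cases}\min(d,1)+\alpha\min(2b,3)-1&\text{for type I},\\ 2\alpha&\text{for type II}.\end{cases}
\]

\begin{theorem}\label{thm:sup}
Let $\alpha\in(0,1]$, and suppose that the prior is of type I or II.
\begin{enumerate}
\item[$(i)$] If $\gamma>0$, then for every $q\in(0,\gamma/\alpha)$,
\[
\sup_{f_0\in\cl}\E_{\bx\sim f_0}\big\{\|\wf-f_0\|_\infty^q\big\}=O(\epsilon_n^q).
\]
\item[$(ii)$] If $\gamma<0$, there is a fixed $f_0\in\cl$ for which $\|\wf-f_0\|_\infty/\epsilon_n$ is not bounded in probability along any subsequence. In particular, the bound in $(i)$ fails for every $q>0$.
\item[$(iii)$] If the prior is of type II or $d\ge1$, there is a constant $M$ such that
\[
\sup_{f_0\in\cl}\E_{\bx\sim f_0}\big\{P_n(\|f-f_0\|_\infty>M\epsilon_n\mid\bx)\big\}=o(1).
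\]
\end{enumerate}
\end{theorem}

Parts $(i)$ and $(iii)$ are proved in Section~\ref{sec:upper}, and part $(ii)$ in Section~\ref{sec:fail}. Since $d_H(f_0,\wf)\le\sqrt A\,\|\wf-f_0\|_\infty$, the loss is stronger than that of \citet{SCH}, while the assumptions on $f_0$ are the same. For a Poisson prior with $b>1$ we may take $q=2$, which gives their theorem with $d_H$ replaced by $\|\cdot\|_\infty$. For the default prior we may take any $q<2$.

The default prior and the Poisson priors of type I have $\gamma>0$ at every $\alpha$. They are thus exactly rate-minimax in the supremum norm, adaptively in both $\alpha$ and $A$. There is neither the additional logarithm of \citet{CR} nor the density-dependent constant of \citet{CM}. Part $(ii)$ shows that admissibility alone is not enough. For example, the prior with $a_I=1/2$ and $p_n(k)\propto(k!)^{-1/2}$ has Hellinger rate $\epsilon_n$ for all $\alpha$, but it attains this rate in the supremum norm for $\alpha>1/2$ and not for $\alpha<1/2$.

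\begin{remark}
The threshold can be explained informally as follows. Let $\kappa=1/(2\alpha+1)$, and suppose that there are about $n^\kappa$ bins. Under a type I prior, a new bin of length $n^{-\rho}$ next to an existing cut point costs about $\phi(\rho)\log n$ in log posterior, where
\begin{equation}\label{eq:phi}
\phi(\rho)=1-(1-d)\kappa+b(\rho-\kappa)+(1-\rho)/2,\qquad\kappa\le\rho\le1.
\end{equation}
The largest chance cluster at this scale gains about $\rho\log n$ in log likelihood. The function $\phi(\rho)-\rho$ is affine, with endpoint values $\kappa(d+3\alpha-1)$ and $\kappa(d+2b\alpha-1)$.
\end{remark}

\subsection{Sharpness of the Hellinger rate}
The next theorem proves the conjecture of \citet{SCH} under their own conditions.

\begin{theorem}\label{thm:lower}
For each $\alpha\in(0,1]$ there is a fixed $f_0\in\cl$ with the following property. For every prior that is admissible or of type II, there is a $c>0$ such that
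\[
\Prob_{\bx\sim f_0}\big\{d_H(f_0,\wf)\ge c\epsilon_n\big\}\to1,\qquad
\E_{\bx\sim f_0}\big\{P_n(d_H(f_0,f)<c\epsilon_n\mid\bx)\big\}\to0.
\]
Conversely, for priors of type I or II, the squared Hellinger risk is $O(\epsilon_n^2)$ uniformly over $\cl$.
\end{theorem}

The proof is in Section~\ref{sec:sharp}. The last assertion extends the earlier risk bound to the default prior. When $\gamma>0$, the Hellinger and uniform losses at this density are both of exact order $\epsilon_n$.

\subsection{Exact Hellinger asymptotics}
Uniform control of the bins also yields constants. Let $e_k$ be the $\mathbb L_2$ distance from $\sqrt{f_0}$ to the set of step functions with at most $k$ pieces, and put
\[
\lambda=\frac{3\alpha+d}{2\alpha+1}\quad\text{for type I},\qquad
\lambda=\frac{3\alpha+d+1}{2\alpha+1}\quad\text{for type II}.
\]

\begin{theorem}\label{thm:exact}
Suppose that the prior is of type I or II, with $\gamma>0$. For every $f_0\in\cl$,
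\begin{equation}\label{eq:oracle}
2d_H^2(f_0,\wf)+\lambda\wk\,\frac{\log n}n=\min_{k\ge1}\Big\{2e_k^2+\lambda k\,\frac{\log n}n\Big\}+o_P(\epsilon_n^2).
\end{equation}
If moreover $k^\alpha e_k\to V\in(0,\infty)$, then with $t_*=(4\alpha V^2/\lambda)^{1/(2\alpha+1)}$,
\[
\wk=\{t_*+o_P(1)\}\Big(\frac n{\log n}\Big)^{1/(2\alpha+1)},\qquad
\E_{\bx\sim f_0}\big\{d_H^2(f_0,\wf)\big\}\sim V^2t_*^{-2\alpha}\epsilon_n^2 .
\]
\end{theorem}

The proof is in Section~\ref{sec:exact}. If $f_0$ is positive, nonuniform and continuously differentiable, it is a classical fact that $k^2e_k^2\to H^3/12$, where $H=\int_0^1|(\sqrt{f_0})'|^{2/3}$ \citep{BH}. The default procedure then uses asymptotically $H\{n/(4\log n)\}^{1/3}$ bins and has squared Hellinger risk asymptotic to $(H/12)(4\log n/n)^{2/3}$. By comparison, the risk-optimal variable partitions of \citet{Kog} and \citet{Kan} have on the order of $n^{1/3}$ bins.

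\section{Discussion}\label{sec:discussion}
The logarithmic factor in the Hellinger rate is real, but the penalty that causes it also keeps short bins out of the histogram. For the default prior, the choice $a_I\propto|I|$ charges a bin an extra $\log(1/|I|)$, which is the size of the largest chance gain in log likelihood at that scale. The prior thus carries out a multiscale calibration like that of \citet{DS}.

Some cases are not settled here. We say nothing about the uniform rate when $\gamma=0$, or for admissible priors that are not of the form \eqref{eq:prior}, and we do not claim that the condition in Theorem~\ref{thm:sup}$(iii)$ is necessary. Like the theorem they improve, our results concern positive densities, deterministic grids and the exact maximizer of the posterior, rather than its greedy approximation.

\appendix
\section{Proofs}
The upper bounds come from comparing a partition with those obtained by adding or deleting cut points. Such comparisons are familiar from jump-penalized least squares \citep{Boy} and from the posterior analyses of \citet{HRS} and \citet{RR}. Here the penalty is fixed by the model and cannot be taken large, so the noise has to be controlled with its exact leading constant.

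We first fix notation. Put $L=\log n$, $\kappa=1/(2\alpha+1)$, $h=(L/n)^\kappa$ and $\epsilon=\epsilon_n$, so that
\[
\epsilon=h^\alpha,\qquad n\epsilon^2=L/h .
\]
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\alpha$, $A$ and the constants of the prior. All statements are for sufficiently large $n$, uniformly over $f_0\in\cl$. By \eqref{eq:grid}, every grid interval has $n|I|\ge A^{-2}$.

Let $\nu$ be the counting measure of the sample minus its expectation. For an interval $I$ put
\[
\mu_I=n\int_If_0,\qquad \bar f_I=\frac{N_I}{n|I|},\qquad D_I=D(N_I,\mu_I),\qquad\text{where } D(u,v)=u\log\frac uv-u+v,
\]
with $0\log0=0$ and $D_\emptyset=0$. Recall that $(\sqrt u-\sqrt v)^2\le D(u,v)\le(u-v)^2/v$. We write $g_\pa$ for the function obtained by averaging $g$ over each bin of $\pa$, and $\bar f$ for the histogram with heights $\bar f_I$, $I\in\wpa$.

Let $\ev$ be the event that
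\begin{equation}\label{eq:E}
|\nu(I)|\le C_0\big(\sqrt{\mu_IL}+L\big)\quad\text{for every interval }I.
\end{equation}
For a large absolute constant $C_0$ we have $\Prob(\ev^c)\le n^{-5}$. To see this, apply Bernstein's inequality to the intervals whose endpoints are $j/n$-quantiles of $f_0$, and note that any interval lies between two of these whose expected counts differ by at most $2$. The identity $D(N,v)-D(N,\mu)=(N-\mu)\log(\mu/v)+D(\mu,v)$ shows that on $\ev$, if a constant $z$ satisfies $|z-f_0|\le\tau\le1/(2A)$ on $I$, then
\begin{equation}\label{eq:pert}
\big|D(N_I,nz|I|)-D_I\big|\le C\big\{\tau\big(\sqrt{n|I|L}+L\big)+\tau^2n|I|\big\}.
\end{equation}

\subsection{Posterior odds and the number of bins}
With $s_I=(a_I)_{N_I}(e/N_I)^{N_I}$, and $s_I=1$ if $N_I=0$, the marginal likelihood in \eqref{eq:w} becomes
\begin{equation}\label{eq:marg}
p(\bx\mid\pa)=\frac{(n/e)^n}{(a_+)_n}\prod_{I\in\pa}s_I\,\bar f_I^{\,N_I}.
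\end{equation}
For all our priors $c/n\le a_I\le C$ and $c\le a_+\le Ck$. Stirling's formula therefore gives
\begin{equation}\label{eq:stir}
s_I\asymp a_IN_I^{a_I-1/2}\quad(N_I\ge1),\qquad
\log\frac{(n/e)^n}{(a_+)_n}=-a_+\log\frac n{a_+}+O(a_++L).
\end{equation}
In particular $n^{-C}\le s_I\le n^C$. For adjacent intervals $S,T$ with union $U$, define
\begin{equation}\label{eq:Lambda}
\Lambda(S,T)=\log\frac{\bar f_S^{\,N_S}\bar f_T^{\,N_T}}{\bar f_U^{\,N_U}}=\min_{z\ge0}\big\{D(N_S,nz|S|)+D(N_T,nz|T|)\big\}.
\end{equation}
The minimum is attained at $z=\bar f_U$. Our first lemma gives the price of one cut point.

\begin{lemma}\label{lem:odds}
Let the prior be of type I or II. Let $\pj$ have $k$ bins, and let $\pa$ arise by splitting one of them into $S$ and $T$. Then $w(\pa)/w(\pj)=Re^{\Lambda(S,T)}$, where $R\ge n^{-C}$ for every sample. On $\ev$, if $k\le k_n/2$ and $|S|\le\min(|T|,1/L)$, then
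\begin{equation}\label{eq:R}
R=L^{O(1)}\,\frac{k^{1-d}}{k_n}\,\frac{a_S\,(k|S|)^b}{(n|S|)^{1/2}},
\end{equation}
where $L^{O(1)}$ denotes a factor between $L^{-C}$ and $L^C$.
\end{lemma}
\begin{proof}
By \eqref{eq:w} and \eqref{eq:marg},
\[
R=\frac{p_n(k+1)}{p_n(k)}\,\frac k{k_n-k}\,\frac{(a+bk)_n}{(a+bk+b)_n}\,\frac{s_Ss_T}{s_U}
\asymp\frac{k^{1-d}}{k_n-k}\Big(\frac kn\Big)^b\frac{s_Ss_T}{s_U},
\]
which gives the first claim. Let $N_I^+=\max(N_I,1)$. On $\ev$, every grid interval has $N_I^+=L^{O(1)}n|I|$ and $s_I\asymp a_I(N_I^+)^{a_I-1/2}$. For type I the latter holds also when $N_I=0$, as $a_I\asymp1$. For type II no grid interval is empty, as $n|I|/L\to\infty$. Since $|S|\le1/L$, we have $a_S-b=a_U-a_T=O(1/L)$, and since $|S|\le|T|$, we have $a_U\asymp a_T$ and $|U|\asymp|T|$. Hence $s_T/s_U=L^{O(1)}$ and $s_S=L^{O(1)}a_S(n|S|)^{b-1/2}$.
\end{proof}

We next bound the number of bins, by a version of the prior mass argument of \citet{GGV}. Fix a grid partition $\pa^*$ with bin lengths between $h$ and $3h$, and put $f_*=(f_0)_{\pa^*}$. Then $\|f_*-f_0\|_\infty\le C\epsilon$.

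\begin{lemma}\label{lem:k}
Let the prior be admissible or of type II. There is a constant $C_1\ge1$ such that, with $K=\lceil C_1/h\rceil$, the event
\[
\ev'=\ev\cap\Big\{\textstyle\sum_{\pa\text{ with more than }K\text{ bins}}w(\pa)\le w(\pa^*)/n\Big\}
\]
has probability at least $1-2n^{-5}$. On $\ev'$ we have $\wk\le K$ and $P_n(k>K\mid\bx)\le1/n$.
\end{lemma}
\begin{proof}
Put $F=\prod_if_0(x_i)$. The heights $\bar f_I$ maximize the likelihood on $\pa^*$, so \eqref{eq:w}, \eqref{eq:marg} and \eqref{eq:stir} give $w(\pa^*)\ge e^{-CL/h}\prod_if_*(x_i)$. Moreover,
\[
\E\prod_{i=1}^n\frac{f_0(x_i)}{f_*(x_i)}=\Big\{1+\int\frac{(f_0-f_*)^2}{f_*}\Big\}^n\le e^{CL/h}.
\]
By Markov's inequality, $w(\pa^*)\ge Fe^{-C_2L/h}$ with probability at least $1-e^{-L/h}$, for a constant $C_2$.

Let $w_k$ be the total weight of the partitions with $k$ bins. As $\E\{p(\bx\mid\pa)/F\}=1$, an admissible prior has $\E(w_k/F)\le Ck^{-k/A}$. For type II, let $\tilde p(\bx\mid\pa)$ be the marginal likelihood with all Dirichlet parameters equal to one. On $\ev$ we have $N_I\ge cn|I|$, whence $(a_I)_{N_I}/N_I!\le Ca_IN_I^{a_I-1}\le Cn^{a_I-1}$. Since $(k)_n\le n!\,(Cn/k)^k$ and $(a)_n\asymp n!\,n^{a-1}$,
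\[
\frac{p(\bx\mid\pa)}{\tilde p(\bx\mid\pa)}=\frac{(k)_n}{(a)_n}\prod_{I\in\pa}\frac{(a_I)_{N_I}}{N_I!}\le n(C/k)^k .
\]
Together with $p_n(k)/p_n(1)\le A^k$, this gives $\E(1_\ev w_k/F)\le n(C/k)^k$. In both cases $\sum_{k>K}\E(1_\ev w_k/F)\le e^{-cKL}$, with $c$ independent of $C_1$, because $\log K\ge L/4$. Take $C_1$ large and apply Markov's inequality again.
\end{proof}

Call a partition \emph{saturated} if $D(N_J,n\bar f_I|J|)\le C_3L$ for every bin $I$ and every grid interval $J\subseteq I$. The long bins of such a partition are uniformly accurate.

\begin{lemma}\label{lem:sat}
Let the prior be of type I or II, and let $C_3$ be a large enough constant. For every sample, $\wpa$ is saturated, and the unsaturated partitions have posterior probability at most $1/n$. On $\ev$, every bin $I$ of a saturated partition satisfies
\begin{equation}\label{eq:long}
\sup_{y\in I}|\bar f_I-f_0(y)|\le C\sqrt{L/(nt)}\qquad\text{whenever }L/n\le t\le\min(|I|,h).
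\end{equation}
\end{lemma}
\begin{proof}
Suppose that $J\subset I$ violates the definition, and cut $I$ at the endpoints of $J$. This takes one or two splits. Their values of $\Lambda$ add up to $\sum_{J'}D(N_{J'},n\bar f_I|J'|)>C_3L$, where $J'$ runs over the pieces. By Lemma~\ref{lem:odds}, the weight grows by a factor of at least $n^4$ if $C_3$ is large. A given partition arises in this way from at most $k_n^2\le n^3$ others, which proves the first two claims.

Each $y\in I$ lies in a grid interval $J\subseteq I$ with $t\le|J|\le2h$. As $\epsilon\le\sqrt{L/(nt)}\le1$, the H\"older condition and \eqref{eq:E} give $|\bar f_J-f_0(y)|\le C\sqrt{L/(nt)}$, and in particular $\bar f_J\le C$. Saturation gives $|\bar f_I^{1/2}-\bar f_J^{1/2}|\le\sqrt{C_3L/(nt)}$, and \eqref{eq:long} follows.
\end{proof}

\subsection{Sharpness of the Hellinger rate}\label{sec:sharp}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
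For $\alpha=1$ let $\chi(x)=x$. For $\alpha<1$ let $\chi$ be the Takagi--Landsberg function
\[
\chi(x)=\sum_{j\ge0}2^{-j\alpha}\operatorname{dist}(2^jx,\mathbb Z).
\]
It is $\alpha$-H\"older, since $\sum_j2^{-j\alpha}\min(2^jt,1)\le Ct^\alpha$. On a dyadic interval of length $2^{-j}$, the terms before the $j$th are affine, and those after it vanish at the endpoints and the midpoint. The midpoint value of $\chi$ thus exceeds the mean of its endpoint values by $2^{-j\alpha-1}$. Consequently, for a small $c_0>0$, the density $f_0=1+c_0(\chi-\int\chi)$ belongs to $\cl$ and satisfies
\begin{equation}\label{eq:rough}
\sup_If_0-\inf_If_0\ge c|I|^\alpha\quad\text{for every interval }I.
\end{equation}
Any constant therefore differs from $\sqrt{f_0}$ by at least $c|I|^\alpha$ at some point of $I$. By H\"older continuity, it differs by half this amount on a fixed fraction of $I$. Jensen's inequality now gives
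\[
e_k^2\ge c\,\inf\sum_{j=1}^k|I_j|^{1+2\alpha}\ge ck^{-2\alpha},
\]
where the infimum is over partitions into $k$ intervals. Every histogram with at most $K$ bins is thus at Hellinger distance at least $cK^{-\alpha}\ge c'\epsilon$ from $f_0$. Both lower bounds follow from Lemma~\ref{lem:k}.

For the upper bound, take any $f_0\in\cl$ and work on $\ev'$. If $I\in\wpa$ has $|I|\ge h$, then \eqref{eq:long} gives $\int_I(f_0^{1/2}-\bar f_I^{1/2})^2\le C|I|\epsilon^2$. If $|I|<h$, the integral is at most
\[
C|I|\epsilon^2+2(\sqrt{N_I}-\sqrt{\mu_I})^2/n\le C|I|\epsilon^2+CL/n .
\]
Furthermore,
\begin{equation}\label{eq:shrink}
d_H^2(\bar f,\wf)\le\|\bar f-\wf\|_1\le2a_+/n\le C\epsilon^2/L .
\end{equation}
Since $\wk L/n\le C\epsilon^2$, we conclude that $d_H^2(f_0,\wf)\le C\epsilon^2$ on $\ev'$. The complement of $\ev'$ contributes at most $4n^{-5}$ to the risk.
\end{proof}

\subsection{Convergence rate in the supremum norm}\label{sec:upper}
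In view of \eqref{eq:long}, the task is to exclude short bins. Call $(S,T)$ a \emph{local pair} if $S$ is a grid interval with $|S|\le h$, and $T$ is either empty or an adjacent grid interval with $|S|\le|T|\le L^2|S|$. Let $Q(S)$ be the dyadic interval $Q$ that contains the left endpoint of $S$ and has $|Q|/2<|S|\le|Q|$. Define
\[
Z_Q=\max\{D_S+D_T:(S,T)\text{ a local pair with }Q(S)=Q\},\qquad Y=\sum_Q|Q|e^{Z_Q},
\]
where the sum is over those $Q$ that occur. The next lemma says that the noise at scale $|Q|$ is at most $\log(1/|Q|)$ to leading order, in a summed form that also suits the posterior.

\begin{lemma}\label{lem:Y}
We have $\E(1_\ev Y)\le L^C$.
\end{lemma}
\begin{proof}
First fix disjoint intervals $S,T$ of total length at most $2L^2h$. The Poisson probabilities satisfy $\pi(i;\mu)=\pi(i;i)e^{-D(i,\mu)}$ and $\pi(i;i)\asymp(1+i)^{-1/2}$. Hence, for $i+j\le n/2$,
\[
\Prob(N_S=i,N_T=j)=\pi(i;\mu_S)\pi(j;\mu_T)\frac{\pi(n-i-j;n-\mu_S-\mu_T)}{\pi(n;n)}
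\le\frac{Ce^{-D(i,\mu_S)-D(j,\mu_T)}}{\sqrt{(1+i)(1+j)}}.
\]
On $\ev$ we have $N_S+N_T\le n/2$ and $|\sqrt{N_I}-\sqrt{\mu_I}|\le C\sqrt L$ for $I=S,T$. Summing over this range gives
\begin{equation}\label{eq:pair}
\E\big(1_\ev e^{D_S+D_T}\big)\le CL .
\end{equation}

Now fix $Q$, of length $\ell$. All pairs that enter $Z_Q$ lie in one interval of length $CL^2\ell$. If $n\ell\le L^4$, this interval contains $O(L^6)$ grid points, so there are at most $L^C$ pairs.

If $n\ell>L^4$, replace each nonempty $I\in\{S,T\}$ by its largest subinterval $I'$ with endpoints in $(\ell/L^3)\mathbb Z$. This leaves at most $L^C$ pairs. Here $\mu_I\ge cL^4$ and $\mu_{I'}/\mu_I=1+O(L^{-3})$. On $\ev$ we have
\[
|\nu(I)|\le C\sqrt{\mu_IL},\qquad|\nu(I)-\nu(I')|\le C\sqrt{\mu_I}/L .
\]
Taylor's formula gives $D_I=\nu(I)^2/(2\mu_I)+O(1)$, and likewise for $I'$. Therefore $D_I=D_{I'}+O(1)$.

In both cases \eqref{eq:pair} yields $\E(1_\ev e^{Z_Q})\le L^C$. There are $O(L)$ dyadic scales, and the lengths $|Q|$ at each scale sum to at most one.
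\end{proof}

The neighbor of a short bin may be too long to form a local pair with it. In that case saturation shows that the height of the neighbor is accurate.

\begin{lemma}\label{lem:merge}
Let the prior be of type I or II. For every $\delta>0$ there is an $\eta\in(0,1/4)$ such that, on $\ev$, any adjacent bins $S,T$ of a saturated partition with $|S|\le\min(|T|,\eta h)$ satisfy
\[
\Lambda(S,T)\le Z_{Q(S)}+\delta L .
\]
\end{lemma}
\begin{proof}
Put $u=|S|+L/n$ and $t=u/\sqrt\eta$. For large $n$ we have $L/n\le t\le2\sqrt\eta\,h\le h$. The constants below do not depend on $\eta$.

Suppose that $|T|>t$, and take $z=\bar f_T$ in \eqref{eq:Lambda}. By \eqref{eq:long} and the H\"older condition, on $S$ we have
\[
|z-f_0|\le\tau:=C\sqrt{L/(nt)}=C\eta^{1/4}\sqrt{L/(nu)}\le C\eta^{1/4}.
\]
For small $\eta$, \eqref{eq:pert} applies and gives $\Lambda(S,T)\le D(N_S,nz|S|)\le D_S+C\eta^{1/4}L$. Also $D_S\le Z_{Q(S)}$, as $(S,\emptyset)$ is a local pair.

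Suppose that $|T|\le t$. Then $|T|\le\eta^{-1/2}(1+A^2L)|S|\le L^2|S|$, so $(S,T)$ is a local pair. Let $z$ be the value of $f_0$ at the common endpoint, and apply \eqref{eq:pert} to both bins with $\tau=A\epsilon$. This gives
\[
\Lambda(S,T)\le D_S+D_T+C\big(\epsilon\sqrt{ntL}+\epsilon^2nt\big)\le Z_{Q(S)}+C\eta^{1/4}L .
\]
It remains to choose $\eta$ with $C\eta^{1/4}\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sup}$(i)$ and $(iii)$]
Put $(\beta,\bar d)=(b,\min(d,1))$ for type I, and $(\beta,\bar d)=(1,1)$ for type II. In both cases $\gamma=\bar d+\alpha\min(2\beta,3)-1$. Fix a small $\delta>0$, take $\eta$ from Lemma~\ref{lem:merge}, and work on $\ev'$. Constants may now depend on $\delta$.

Call a saturated partition with at most $K$ bins \emph{good} if all its bins have length at least $\eta h$, and \emph{bad} otherwise. For a good partition, \eqref{eq:long} with $t=\eta h$ and the bound $a_+\le C/h$ give
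\begin{equation}\label{eq:good}
\Big|\frac{a_I+N_I}{(a_++n)|I|}-f_0(y)\Big|\le C\epsilon+\frac C{nh}\le C\epsilon,\qquad y\in I\in\pa .
\end{equation}
For a bad partition $\pa$, let $S$ be its leftmost shortest bin and put $Q=Q(S)$. Let $\pj$ be the result of merging $S$ with a neighbor, chosen by a fixed rule. For type II we have $a_S\le C|S|$. Lemmas~\ref{lem:odds} and \ref{lem:merge} therefore give, for both types,
\begin{equation}\label{eq:bad}
\frac{w(\pa)}{w(\pj)}\le n^{2\delta}\,\frac{K^{1-\bar d}}{k_n}\,\frac{(K|Q|)^\beta}{(n|Q|)^{1/2}}\,e^{Z_Q}.
\end{equation}
Since $K|Q|\le C$ and $n|Q|\ge c$, we also have
\begin{equation}\label{eq:scales}
(K|Q|)^\beta(n|Q|)^{-v}\le C(K/n)^{\min(\beta,v)},\qquad v\in\{1/2,3/2\}.
\end{equation}

If $\wpa$ is bad, the left side of \eqref{eq:bad} is at least one. Using $e^{Z_Q}\le Y/|Q|$, $n/k_n=n^{o(1)}$ and \eqref{eq:scales} with $v=3/2$, we get
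\[
1\le n^{3\delta}K^{1-\bar d}(K/n)^{\min(\beta,3/2)}\,Y\le Cn^{3\delta-\kappa\gamma}\,Y .
\]
By Lemma~\ref{lem:Y}, this has probability at most $n^{4\delta-\kappa\gamma}$. On $\ev'$ the partition $\wpa$ is either good or bad. Moreover $\|\wf\|_\infty\le CL$ on $\ev$, and $\|\wf\|_\infty\le Cn$ always. Hence
\[
\E\|\wf-f_0\|_\infty^q\le C\big(\epsilon^q+L^qn^{4\delta-\kappa\gamma}+n^{q-5}\big).
\]
As $q<\gamma/\alpha\le3$, the choice $4\delta<\kappa(\gamma-q\alpha)$ proves $(i)$.

In $(iii)$ we have $\bar d=1$. Given $\pj$ and $Q$, the deleted cut point lies in a known interval of length $2|Q|$. At most $Ck_n|Q|$ bad partitions are thus mapped to $(\pj,Q)$. Summing \eqref{eq:bad} and using \eqref{eq:scales} with $v=1/2$,
\[
\sum_{\pa\text{ bad}}w(\pa)\le Cn^{2\delta}(K/n)^{\min(\beta,1/2)}\,Y\sum_\pj w(\pj).
\]
For small $\delta$, Lemmas~\ref{lem:k}, \ref{lem:sat} and \ref{lem:Y} show that the expected posterior probability of the good partitions tends to one. Given a good partition, the posterior law of $\theta_I$ is that of $\xi_I/\sum_J\xi_J$, for independent Gamma variables with shapes $a_I+N_I\ge cnh$. A Gamma variable $\xi$ of shape $t$ and unit scale satisfies $\Prob(|\xi/t-1|>y)\le2e^{-ty^2/8}$ for $0<y\le1$. With conditional probability at least $1-1/n$, every $\theta_I$ is therefore within a factor $1+O(\epsilon)$ of its posterior mean. Now \eqref{eq:good} proves $(iii)$.
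\end{proof}

\subsection{Failure below the threshold}\label{sec:fail}
A chance cluster can be isolated at the price of one cut point only if it lies near an existing one, and the existing cut points depend on the data. We deal with this by moving the largest cluster to a random location, in a way that preserves the law of the sample.

\begin{proof}[Proof of Theorem~\ref{thm:sup}$(ii)$]
Since $\gamma<0$, the prior is of type I with $d<1$. Let $f_0$ be the density satisfying \eqref{eq:rough}. For $\phi$ as in \eqref{eq:phi},
\[
\min\{\phi(\kappa)-\kappa,\ \phi(1)-1\}=\kappa\gamma<0 .
\]
We can therefore fix $\rho\in(\kappa,1)$ and $\sigma$ with $0<\phi(\rho)<\sigma<\rho$. Let $G_M$ be the set of samples in $\ev'$ with $\|\wf-f_0\|_\infty\le M\epsilon$.

\emph{Step 1: on $G_M$ all bins of $\wpa$ have length of exact order $h$.} The constants in this step depend on $M$. The oscillation of $f_0$ on a bin is at most $2M\epsilon$, so \eqref{eq:rough} gives $|I|\le Ch$, and hence $\wk\asymp1/h$. Let $S$ be a shortest bin and $T$ a neighbor. On each bin, $(a_I+N_I)/(n|I|)=(1+a_+/n)\wf=f_0+O(\epsilon)$. Taking $z=(a_T+N_T)/(n|T|)$ in \eqref{eq:Lambda} and using $D(u,v)\le(u-v)^2/v$, we obtain
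\[
\Lambda(S,T)\le C\frac{(1+n|S|\epsilon)^2}{n|S|}+\frac C{n|T|}\le C\Big(1+\frac{L|S|}h\Big).
\]
By \eqref{eq:R}, $R\le L^CK/k_n\le n^{-(1-\kappa)/2}$. Optimality requires $Re^{\Lambda(S,T)}\ge1$, so $|S|\ge ch$.

\emph{Step 2: moving the largest cluster.} Divide $[0,1]$ into $r=\lceil n^\rho\rceil$ intervals $B_1,\dots,B_r$ of equal $f_0$-probability, and put $\mu=n/r$. Let $i^*$ index a block with the largest count, with ties broken uniformly at random. Stirling's formula gives
\[
\Prob\big(N_{B_1}\ge\mu+\sqrt{2\sigma\mu L}\big)\ge n^{-\sigma-o(1)}.
\]
Multinomial counts satisfy $\Prob(\max_jN_{B_j}<t)\le\prod_j\Prob(N_{B_j}<t)$ \citep{Mal}. As $\sigma<\rho$, with probability tending to one,
\begin{equation}\label{eq:cluster}
N_{B_{i^*}}\ge\mu+\sqrt{2\sigma\mu L}.
\end{equation}

Let $\Theta_{ij}$ interchange $B_i$ and $B_j$ by the increasing bijections that preserve $f_0$-probability, and let it fix all other points. Draw $j^*$ uniformly from $\{1,\dots,r\}$, independently of $(\bx,i^*)$, and put $\bx'=\Theta_{i^*j^*}\bx$, acting on each observation. The functions $\omega_i(\bx)=\Prob(i^*=i\mid\bx)$ satisfy $\omega_i(\bx)=\omega_j(\Theta_{ij}\bx)$. For bounded measurable $\Psi$, therefore,
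\[
\E\Psi(\bx')=\frac1r\sum_{i,j}\E\{\omega_j(\Theta_{ij}\bx)\Psi(\Theta_{ij}\bx)\}=\frac1r\sum_{i,j}\E\{\omega_j(\bx)\Psi(\bx)\}=\E\Psi(\bx).
\]
So $\bx'$ has the same law as $\bx$. In the rest of this proof, a prime on a statistic means that it is computed from $\bx'$.

\emph{Step 3: if $\bx\in G_M$ and $\bx'\in G_{M_1}$, for fixed $M$ and $M_1$, then}
\begin{equation}\label{eq:near}
\max_\pa\log w'(\pa)\le\log w'(\wpa)+o(1).
\end{equation}
Consider any partition $\pa$ whose bins all have length of exact order $h$. At most four of them meet $B_{i^*}\cup B_{j^*}$. As both samples satisfy \eqref{eq:E}, the count of the intersection of a bin with either block changes by $O(\sqrt{\mu L})$. Raising $N_I$ by one multiplies $(a_I)_{N_I}/(n|I|)^{N_I}$ by $(a_I+N_I)/(n|I|)$. For the counts concerned, this ratio is $f_0(y)\{1+O(\epsilon)\}$ at every $y$ within distance $h$ of $I$. With $y_j$ the left endpoint of $B_j$, \eqref{eq:w} gives
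\[
\log\frac{w'(\pa)}{w(\pa)}=\big(N_{B_{i^*}}-N_{B_{j^*}}\big)\log\frac{f_0(y_{j^*})}{f_0(y_{i^*})}+O\big(\epsilon\sqrt{\mu L}\big).
\]
The main term does not depend on $\pa$, and $\epsilon\sqrt{\mu L}=L/\sqrt{rh}=o(1)$. By Step~1 this applies to both $\wpa$ and $\wpa'$. Since $w(\wpa')\le w(\wpa)$, we get \eqref{eq:near}.

\emph{Step 4: isolating the cluster.} Here constants depend on $M$ but not on $M_1$. Suppose that $\bx\in G_M$, that \eqref{eq:cluster} holds, and that
\begin{equation}\label{eq:close}
B_{j^*}\subset(y,y+\eta h)\quad\text{for some interior cut point $y$ of }\wpa,
\end{equation}
where $\eta>0$ is small in terms of $M$. By Step~1, given $\bx\in G_M$, the event \eqref{eq:close} has probability at least $c\eta$. We show that these three conditions force $\bx'\notin G_{M_1}$ for large $n$.

Assume on the contrary that $\bx'\in G_{M_1}$. Let $S$ be the largest grid interval in $B_{j^*}$. The discarded ends have expected counts at most $n^{o(1)}$, while $\mu$ is of order $n^{1-\rho}$. So \eqref{eq:E} and \eqref{eq:cluster} give $D'_S\ge\{\sigma-o(1)\}L$.

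First move the cut point $y$ to the left endpoint of $S$. This transfers an interval $I_0$ of length at most $\eta h$ from a bin $I_2$ to its left neighbor $I_1$. The old heights $z_i=\bar f'_{I_i}$ equal $f_0+O(\epsilon)$ on $I_0$. For any partition, $\sum_IN'_I\log\bar f'_I-n$ is the maximum of $\sum_I(N'_I\log z_I-nz_I|I|)$ over all heights $z_I$. Keeping the old heights and applying \eqref{eq:pert}, we see that the move lowers $\sum_IN'_I\log\bar f'_I$ by at most
\[
\big|D(N'_{I_0},nz_1|I_0|)-D(N'_{I_0},nz_2|I_0|)\big|\le C\sqrt\eta\,L .
\]
Both bins keep lengths of order $h$, so their factors $s'_I$ in \eqref{eq:marg} change by bounded ratios.

Next split the shortened bin $U=I_2\setminus I_0$ at the right endpoint of $S$. By \eqref{eq:R}, this split has $R=n^{-\phi(\rho)+o(1)}$. By \eqref{eq:Lambda} and \eqref{eq:pert},
\[
\Lambda'(S,U\setminus S)\ge D(N'_S,n\bar f'_U|S|)\ge\{\sigma-o(1)\}L .
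\]
Together, the two changes to $\wpa$ raise $\log w'$ by at least $\{\sigma-\phi(\rho)-C\sqrt\eta-o(1)\}L$. For small $\eta=\eta(M)$ this contradicts \eqref{eq:near}.

Since $\bx'$ has the law of $\bx$, we have shown that
\[
\Prob(G_{M_1}^c)\ge c_M\Prob(G_M)-o(1)\quad\text{for every fixed }M_1,
\]
where $c_M>0$ does not depend on $M_1$. If $\|\wf-f_0\|_\infty/\epsilon$ were bounded in probability along a subsequence, we could choose $M$ with $\Prob(G_M)\ge1/2$, and then $M_1$ with $\Prob(G_{M_1}^c)\le c_M/4$, for all large $n$ in that subsequence. This is impossible.
\end{proof}

\subsection{Exact Hellinger asymptotics}\label{sec:exact}
We begin with an expansion of the log posterior. Put
\[
\KL(\pa)=\int D\big(f_0,(f_0)_\pa\big),\qquad u_\pa=\log\{(f_0)_\pa/f_*\}.
\]

\begin{lemma}\label{lem:expand}
Let the prior be of type I or II. On $\ev$, uniformly over partitions with $k=O(1/h)$ bins, all of length at least $h/L$,
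\[
\log w(\pa)=\Xi-n\KL(\pa)-\lambda kL+\sum_{I\in\pa}D_I+\int u_\pa\dd\nu+o(L/h),
\]
where $\Xi$ does not depend on $\pa$.
\end{lemma}
\begin{proof}
Since $\sum_IN_I=\sum_I\mu_I=n$, we have the identity
\[
\sum_IN_I\log\bar f_I=\sum_ID_I+\int u_\pa\dd\nu-n\KL(\pa)+\Xi,\qquad\Xi=\int\log f_*\dd\nu+n\int f_0\log f_0 .
\]
For the partitions in question, $N_I\asymp n|I|$, $k|\log(kh)|=O(1/h)$ and
\[
\sum_I\big|\log(|I|/h)\big|\le k\log L+1/h=o(L/h).
\]
Also $\log(1/h)\sim\kappa L$ and $\log k_n\sim L$. By \eqref{eq:prior} and \eqref{eq:stir}, up to errors $o(L/h)$,
\begin{align*}
\log\frac{p_n(k)}{p_n(1)}&=-d\kappa kL,&
-\log\binom{k_n-1}{k-1}&=-(1-\kappa)kL,\\
\log\frac{(n/e)^n}{(a_+)_n}&=-b(1-\kappa)kL,&
\sum_I\log s_I&=\big\{(b-\tfrac12)(1-\kappa)-\kappa1_{\{b=0\}}\big\}kL .
\end{align*}
These terms add up to $-\lambda kL$, because $1-\kappa=2\alpha\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
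By Section~\ref{sec:upper}, with probability tending to one, $\ev'$ holds and $\wpa$ is good. We work on this event. As $\wf$ is constant on each bin, \eqref{eq:good} gives $\|(f_0)_{\wpa}-f_0\|_\infty\le C\epsilon$, and so $\|u_{\wpa}\|_\infty\le C\epsilon$.

We first show that the random terms in Lemma~\ref{lem:expand} are negligible at $\wpa$. Divide $[0,1]$ into $m=\lceil\sqrt L/h\rceil$ equal cells $J_1,\dots,J_m$. Put $X_I=(m/n)\sum_{J_j\subseteq I}\nu(J_j)^2$ and $X=X_{[0,1]}$, so that $\E X\le m$. Apply the Cauchy--Schwarz inequality to the cells inside an interval $I$, and \eqref{eq:E} to its two ends. This gives
\[
|\nu(I)|\le\sqrt{n|I|X_I}+C\sqrt{nL/m}.
\]
Summing over $\wpa$, and over the common refinement of $\wpa$ and $\pa^*$, respectively, we find
\begin{align*}
\sum_{I\in\wpa}D_I&\le C\Big(X+\frac{KL}{mh}\Big)=O_P(L^{1/2}/h),\\
\Big|\int u_{\wpa}\dd\nu\Big|&\le C\epsilon\big(\sqrt{nX}+K\sqrt{nL/m}\big)=O_P(L^{3/4}/h).
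\end{align*}
The first bound gives $d_H^2((f_0)_{\wpa},\bar f)\le\sum_ID_I/n=o_P(\epsilon^2)$. Recall \eqref{eq:shrink}, and that $D(u,v)=\{2+o(1)\}(\sqrt u-\sqrt v)^2$ as $u/v\to1$. It follows that
\begin{equation}\label{eq:KLhat}
\KL(\wpa)=2d_H^2(f_0,\wf)+o_P(\epsilon^2).
\end{equation}

We next construct a deterministic competitor. Let $g=\sqrt{f_0}$, and let $k_0$ attain the minimum in \eqref{eq:oracle}. Comparison with $k=\lceil1/h\rceil$ shows that $k_0=O(1/h)$ and $e_{k_0}=O(\epsilon)$. Take a step function with at most $k_0$ pieces within distance $e_{k_0}+\epsilon/L$ of $g$, and a subgrid with cell lengths between $h/L$ and $3h/L$. On each cell, replace the step function by whichever of its values there is closest to the value of $g$ at the left endpoint. This does not increase the number of pieces, and it raises the pointwise error by at most $C(h/L)^\alpha=o(\epsilon)$. Then add $O(1/(hL))$ subgrid points so that every bin has length $O(hL)$. The resulting partition $\pa^\circ$ has at most $k_0+o(1/h)$ bins and satisfies
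\[
\|g-g_{\pa^\circ}\|_2\le e_{k_0}+o(\epsilon),\qquad\|g-g_{\pa^\circ}\|_\infty=o(1).
\]
The mean of $f_0$ over $I$ minimizes $z\mapsto\int_ID(f_0,z)$, so
\[
\KL(\pa^\circ)\le\int D\big(f_0,g_{\pa^\circ}^2\big)\le2e_{k_0}^2+o(\epsilon^2).
\]
Moreover $\|u_{\pa^\circ}\|_2=O(\epsilon)$, so Chebyshev's inequality gives $\int u_{\pa^\circ}\dd\nu=O_P(\sqrt{L/h})$.

Now insert Lemma~\ref{lem:expand} into $w(\wpa)\ge w(\pa^\circ)$, drop the nonnegative sum $\sum_{I\in\pa^\circ}D_I$, and use \eqref{eq:KLhat}. This proves that the left side of \eqref{eq:oracle} is at most the right side. The reverse inequality holds because $d_H(f_0,\wf)\ge e_{\wk}$.

Finally, suppose that $k^\alpha e_k\to V\in(0,\infty)$, and put $\psi(t)=2V^2t^{-2\alpha}+\lambda t$. This function is strictly convex on $(0,\infty)$, with its minimum at $t_*$. Every $e_k$ is positive, while $e_{k_0}=O(\epsilon)$ and $e_{\wk}=O_P(\epsilon)$. Hence $k_0\to\infty$, and $\wk\to\infty$ in probability. Dividing \eqref{eq:oracle} by $\epsilon^2$ gives
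\[
\psi(h\wk)-o_P(1)\le2d_H^2(f_0,\wf)/\epsilon^2+\lambda h\wk=\psi(t_*)+o_P(1).
\]
Thus $h\wk\to t_*$ and $d_H^2(f_0,\wf)/\epsilon^2\to V^2t_*^{-2\alpha}$ in probability. The expectations converge as well, since by Section~\ref{sec:sharp} the last ratio is bounded on $\ev'$, whose complement has probability at most $2n^{-5}$.
\end{proof}

\end{document}
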